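# MACH Revisited: A Short Proof by Last Departures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tucker decompositions compress multiway data, but they are costly to compute for large dense tensors. Tsourakakis's MACH algorithm keeps each entry with probability $p$ and decomposes the sparse tensor that remains. Its error guarantee rests on a spectral norm bound of Achlioptas and McSherry, and through it on the Füredi–Komlós walk count and Talagrand's inequality.

We prove the guarantee from first principles, with the same hypotheses, constants and success probability. The random matrix theory is replaced by one observation. If a closed walk uses each of its edges at least twice, then it has only one way to leave a vertex for the last time.

**Keywords:** Tensors; Tucker Decompositions; Sparsification; Trace Method

## 1 Introduction

Data indexed by several aspects, such as machine, measurement and time, form a tensor. The higher order singular value decomposition (HOSVD) [6] summarizes a tensor by projecting each mode onto a few leading singular vectors. This takes one SVD per mode. To lower the cost, Tsourakakis [13] proposed MACH, which first discards most of the entries at random.

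The analysis in [13] is a reduction to the matrix case, where it quotes two results of Achlioptas and McSherry [1]. One is a perturbation inequality. The other bounds the spectral norm of the sampling error, with an explicit constant and no logarithmic factor. Nearly all of the difficulty lies in this second result, and it is the part we simplify.

This paper contributes the following:

- A direct count of the closed walks that arise in the trace method (Lemma 2). Together with the multinomial theorem and Markov's inequality, it gives the required spectral bound.

- A self-contained proof of the main theorem of [13]:

**Theorem 1 (Tsourakakis [13]).** *Let $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_d}$, let $b$ be the largest absolute value of an entry, and put $N_i=\prod_{j\ne i}I_j$. Assume that $76\le I_i\le N_i$ for every $i$, and that*
$$\max_i\frac{(8\log N_i)^4}{N_i}\le p\le 1 .$$
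*Form $\hat{\mathcal X}$ by independently replacing each entry $x$ of $\mathcal X$ with $x/p$ with probability $p$, and with $0$ otherwise. Given ranks $r_i\le I_i$, let the columns of $A^{(i)}$ be the $r_i$ leading left singular vectors of $\hat X_{(i)}$, and set*
$$\breve{\mathcal X}=\hat{\mathcal X}\times_1A^{(1)}A^{(1)T}\times_2\cdots\times_dA^{(d)}A^{(d)T}.$$
*Then, with probability at least $\prod_{i=1}^d(1-N_i^{-19})$, we have $\|\mathcal X-\breve{\mathcal X}\|\le\min_i t_i$, where*
$$t_i=\|X_{(i)}-X_{(i),r_i}\|+4b\Big(\frac{r_iN_i}{p}\Big)^{1/2}+4\big(b\,\|X_{(i),r_i}\|\big)^{1/2}\Big(\frac{r_iN_i}{p}\Big)^{1/4}+\sum_{j\ne i}\|\hat X_{(j)}-\hat X_{(j),r_j}\| .$$

The statement corrects two misprints of [13]; see Remark 4.

Section 2 fixes notation and reviews earlier work. Section 3 contains the whole proof, and Section 4 concludes.

## 2 Background

Table 1 lists our notation. Logarithms are natural.

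| Symbol | Meaning |
|---|---|
| $\mathcal X,\hat{\mathcal X},\breve{\mathcal X}$ | input tensor, sampled tensor, output of MACH |
| $X_{(i)}$ | the $I_i\times N_i$ matricization of $\mathcal X$ along mode $i$ |
| $M_r$, $X_{(i),r}$ | rank $r$ truncated SVD of $M$, of $X_{(i)}$ |
| $\times_i$ | mode-$i$ product |
| $\lVert\cdot\rVert$ | Frobenius norm of a matrix or tensor |
| $\lVert\cdot\rVert_2$ | spectral norm |

*Table 1: Symbols.*

### 2.1 Tensors

The matricization $Y_{(i)}$ arranges the entries of $\mathcal Y$ in rows according to their $i$-th index, so $\|Y_{(i)}\|=\|\mathcal Y\|$. The tensor $\mathcal Y\times_iM$ has mode-$i$ matricization $MY_{(i)}$. Products along different modes commute.

### 2.2 SVD and Random Sparsification

For a matrix $M$ we have $M_r=QM$, where $Q$ projects orthogonally onto $r$ leading left singular vectors of $M$. Ties may be broken arbitrarily. Every orthogonal projector $R$ of rank $r$ satisfies
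$$\|M\|^2=\|RM\|^2+\|M-RM\|^2,\qquad \|RM\|\le\|M_r\|\le\sqrt r\,\|M\|_2 .\tag{1}$$
These are Pythagoras' theorem and the optimality of the truncated SVD. The results mentioned in the rest of this section are not used in the proof.

**Randomized Sparsification.** The spectral bound of [1] combines the moment estimate of Füredi and Komlós [9] with concentration of the norm, which comes from Talagrand's inequality [2]. Shorter analyses of sparsification are known, but they do not give Theorem 1. Arora, Hazan and Kale [3] use a different sampling rule. The matrix Bernstein inequality, used by Drineas and Zouzias [7], costs a factor $\sqrt{\log n}$ in dimension $n$. Other sampling schemes for tensors are studied in [12, 15].

**Counting Walks.** The trace method reduces a norm bound to a count of closed walks. Bounding this count by labelling the steps and encoding the walk goes back to [9], and was refined by Vu [14]. These encodings try to record nothing when the walk returns along an edge. Several edges may be available for the return, so a further argument must bound and resolve the ambiguities. Hsieh, Kothari, Potechin and Xu [10, §3.5] do this by charging them to other steps. Their scheme distinguishes the last use of an edge, and it splits the cost of a vertex between its first and last appearances (see also [16]). We use both ideas.

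**Other Approaches.** Bandeira and van Handel [5] compare the moments with those of a smaller Gaussian matrix, and then apply Gaussian norm bounds. Bandeira et al. [4] treat Gaussian series with creation and annihilation operators.

Closest to our count is an operator argument of Meller [11, §4], who attributes its idea to Fang [8]. There the random matrix acts on a space of polynomials and is split into three parts, which add a vertex, remove a vertex, or preserve the vertex set. The first two parts are controlled because the vertex concerned has a single incident edge. The third is handled by a moment comparison for polynomials and a net, with unspecified constants. Our three kinds of step are a combinatorial counterpart of this splitting.

## 3 Proposed Proof

Fix $m\le n$ and $k\ge1$, and consider the undirected complete bipartite graph on $m$ rows and $n$ columns. Call a closed walk $v_0,v_1,\dots,v_{2k}=v_0$ *admissible* if $v_0$ is a row and no edge is used exactly once. An admissible walk has at most $k$ distinct edges. If it has $s+1$ distinct vertices, then by connectivity it has at least $s$ distinct edges. In particular $s\le k$.

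**Lemma 2.** *The number of admissible walks with $s+1$ distinct vertices is at most*
$$m\,\frac{(2k)!}{s!\,s!\,(2k-2s)!}\;n^s\,(2k)^{2k-2s}.$$

**Proof.** Call a step a *first arrival* if it goes to a vertex not visited before, a *last departure* if it leaves a vertex that is never visited again, and *ordinary* if it is neither. No step is both a first arrival and a last departure, since its edge would be used only once. Each vertex other than $v_0$ accounts for one first arrival and one last departure, and $v_0$ accounts for none. So there are exactly $s$ of each.

Record the following data:

- The vertex $v_0$ and the kind of every step. There are at most $m\,(2k)!/\big(s!\,s!\,(2k-2s)!\big)$ choices.
- For each first arrival, its destination. There are at most $n$ choices.
- For each ordinary step, which of the at most $k$ other vertices visited so far is its destination, and one bit telling whether its edge will be used again. There are at most $2k$ choices.

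It suffices to show that the record determines the walk. At any moment, call an edge *open* if it has already been used and will be used again. We recover the walk step by step, together with the set of open edges, which is initially empty.

The destination of a step is recorded unless the step is a last departure, say from $v$. The edge of such a step is never used afterwards, so it has been used before, and hence it is open just before the step. No other edge at $v$ is open, because the walk never returns to $v$. Thus *a last departure follows the only open edge at the current vertex*.

Finally, a step can change the status only of its own edge. That edge is open after a first arrival and is not open after a last departure. After an ordinary step, its status is given by the recorded bit. ∎

**Lemma 3.** *Let $m\le n$ and $4/n\le p\le1$. Let $H$ be an $m\times n$ matrix with independent entries $h$, each satisfying $\mathbb Eh=0$, $|h|\le1$ and $\mathbb Eh^2\le p$. Then*
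$$\Pr\big[\|H\|_2>4\sqrt{pn}\,\big]\le 2m\,e^{-\sqrt{pn}/4}.$$

**Proof.** We have $\|H\|_2^{2k}\le\operatorname{tr}\big((HH^T)^k\big)$. This trace is the sum, over closed walks of length $2k$ starting at a row, of the product of the entries along the walk. By independence, the product has mean zero unless the walk is admissible. Since $|\mathbb Eh^j|\le p$ for $j\ge2$, an admissible walk with $s+1$ vertices, and hence at least $s$ edges, contributes at most $p^s$. Lemma 2 and the multinomial theorem give
$$\mathbb E\|H\|_2^{2k}\le m\sum_{s=0}^k\frac{(2k)!}{s!\,s!\,(2k-2s)!}(\sqrt{pn})^s(\sqrt{pn})^s(2k)^{2k-2s}\le m\,\big(2\sqrt{pn}+2k\big)^{2k}.$$
Take $k=\lfloor\sqrt{pn}/2\rfloor\ge1$, so that $\sqrt{pn}-2<2k\le\sqrt{pn}$. By Markov's inequality, the probability in question is at most
$$m\,(3/4)^{2k}\le\tfrac{16}{9}\,m\,(3/4)^{\sqrt{pn}}\le2m\,e^{-\sqrt{pn}/4}.\qquad∎$$

**Proof of Theorem 1.** We may assume $b>0$.

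*The sampling error.* The entries of $\frac pb(\hat X_{(i)}-X_{(i)})$ are independent and have the form $\frac xb(\xi-p)$, where $|x|\le b$ and $\xi$ is Bernoulli with mean $p$. Also, as $N_i\ge76$,
$$\sqrt{pN_i}\ge64\log^2N_i\ge84\log N_i .$$
So Lemma 3 applies with $m=I_i$ and $n=N_i$, and shows that
$$\|\hat X_{(i)}-X_{(i)}\|_2\le4b\sqrt{N_i/p}\tag{2}$$
fails with probability at most $2I_iN_i^{-21}\le2N_i^{-20}$.

Put $N=\min_iN_i$. The hypotheses force $d\ge2$, so $N\ge76^{d-1}\ge2d$. Hence (2) holds for all modes at once with probability at least
$$1-2dN^{-20}\ge1-N^{-19}\ge\prod_{i=1}^d(1-N_i^{-19}).$$
Assume that it does, and fix any mode $i$. We show that $\|\mathcal X-\breve{\mathcal X}\|\le t_i$. Write $P_j=A^{(j)}A^{(j)T}$.

*Mode $i$.* This step is the perturbation argument of [1]. Abbreviate $X=X_{(i)}$, $\hat X=\hat X_{(i)}$ and $P=P_i$. Let $Q$ project onto the $r_i$ leading left singular vectors of $X$, so that $QX=X_{(i),r_i}$. Put $\delta=4b\sqrt{r_iN_i/p}$. By (1) and (2), both $P(\hat X-X)$ and $Q(\hat X-X)$ have Frobenius norm at most $\delta$. Since $Q$ is optimal for $X$ and $P$ is optimal for $\hat X$,
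$$\|PX\|\le\|QX\|\le\|Q\hat X\|+\delta\le\|P\hat X\|+\delta\le\|PX\|+2\delta .$$
Therefore
$$\|X-PX\|^2-\|X-QX\|^2=\|QX\|^2-\|PX\|^2\le4\delta\|QX\|,$$
and so
$$\|X-P\hat X\|\le\|X-PX\|+\delta\le\|X-QX\|+\delta+2\sqrt{\delta\|QX\|}.\tag{3}$$
The right side is exactly the sum of the first three terms of $t_i$.

*The other modes.* This step is the telescoping argument of [13]. Projections do not increase norms, so every tensor $\mathcal Y$ satisfies
$$\|\hat{\mathcal X}-\mathcal Y\times_jP_j\|\le\|\hat{\mathcal X}-\hat{\mathcal X}\times_jP_j\|+\|\hat{\mathcal X}-\mathcal Y\| .$$
Start from $\hat{\mathcal X}$ and apply the projectors $P_j$, $j\ne i$, one at a time. The resulting tensor $\mathcal Z$ satisfies
$$\|\hat{\mathcal X}-\mathcal Z\|\le\sum_{j\ne i}\|\hat X_{(j)}-\hat X_{(j),r_j}\| .\tag{4}$$
Since $\breve{\mathcal X}=\mathcal Z\times_iP$, inequalities (3) and (4) yield
$$\|\mathcal X-\breve{\mathcal X}\|\le\|X-P\hat X\|+\|\hat{\mathcal X}-\mathcal Z\|\le t_i .\qquad∎$$

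**Remarks.**

**(1)** The simplification is in Lemma 2. The only steps whose destinations go unrecorded are last departures. These are never ambiguous, and they are automatically as numerous as first arrivals. The analysis of ambiguous returns in [9, 14, 10] therefore disappears. The resulting moment bound holds for every $k$ and is strong enough for Markov's inequality alone. No concentration inequality, symmetrization, net, Gaussian comparison or orthogonal polynomial is needed.

**(2)** In [13] the success probabilities of the $d$ modes are multiplied, although the events depend on the same coin tosses. Our union bound reaches the stated probability without any independence between modes. The matrix theorem of [1] has failure probability $\exp(-19\log^4n)$, which is smaller than Lemma 3 gives at the lowest allowed $p$. Theorem 1 does not claim that tail, and we do not reprove it.

**(3)** The lower bound on $p$ was used only through $\sqrt{pN_i}\ge84\log N_i$. Theorem 1 thus holds under the weaker condition $p\ge\max_i(84\log N_i)^2/N_i$. This is only a by-product, since the heavier tools of [5] reach sampling rates of order $\max_i(\log N_i)/N_i$.

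**(4)** The statement printed in [13] omits the hat in the definition of $A^{(i)}$, and has $\prod_{k\ne i}I_i$ for $\prod_{k\ne i}I_k$ in $t_i$. In both places we follow the proof and the first remark of that paper. The second correction is necessary. Take the all-ones $76\times L\times L$ tensor with $L$ large, $p=1/2$ and $r_i=I_i$. The error is then exactly $\sqrt{76}\,L$, while the misprinted $t_1$ is $O(\sqrt L)$.

## 4 Conclusions

We have proved the MACH guarantee in full by elementary means. The proof consists of:

- an encoding of closed walks in which last departures cost nothing, giving $\mathbb E\|H\|_2^{2k}\le m(2\sqrt{pn}+2k)^{2k}$;
- Markov's inequality, a union bound, and the projection arguments of [1, 13].

Like the original theorem, the result concerns the HOSVD. It does not cover the alternating least squares variant MACH-HOOI.

## References

[1] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM* 54(2), 2007. Preliminary version in STOC 2001.

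[2] N. Alon, M. Krivelevich and V. H. Vu. On the concentration of eigenvalues of random symmetric matrices. *Israel J. Math.* 131, 2002.

[3] S. Arora, E. Hazan and S. Kale. A fast random sampling algorithm for sparsifying matrices. *APPROX-RANDOM*, 272–279, 2006.

[4] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.

[5] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

[6] L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* 21, 2000.

[7] P. Drineas and A. Zouzias. A note on element-wise matrix sparsification via a matrix-valued Bernstein inequality. arXiv:1006.0407, 2010.

[8] Y. Fang. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, Hexagon 2611.01405, 2026. Cited as described in [11].

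[9] Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica* 1, 1981.

[10] J.-T. Hsieh, P. K. Kothari, A. Potechin and J. Xu. Ellipsoid fitting up to a constant. arXiv:2307.05954, 2023.

[11] R. Meller. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522, 2026.

[12] N. H. Nguyen, P. Drineas and T. D. Tran. Tensor sparsification via a bound on the spectral norm of random tensors. arXiv:1005.4732, 2010.

[13] C. E. Tsourakakis. MACH: Fast randomized tensor decompositions. arXiv:0909.4969, 2009.

[14] V. H. Vu. Spectral norm of random matrices. *Combinatorica* 27, 2007.

[15] D. Xia and M. Yuan. Effective tensor sketching via sparsification. arXiv:1710.11298, 2017.

[16] J. Xu. Switching graph matrix norm bounds: from i.i.d. to random regular graphs. arXiv:2411.14314, 2024.
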